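# Exact Penalty Thresholds for Almost Sure Model Selection in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study subset selection from $m$ measurements and $N=m^d$ regressors when the noise variance is unknown. Owrang and Jansson showed that their extended Fisher information criterion (EFIC) eventually selects the true model with probability one if its tuning constant satisfies $c>1-a/(2d)+1/d$, where the regressor energies grow at least like $m^a$. We prove that, when measurements accumulate, the term $1/d$ can be deleted and the resulting condition is optimal. This follows from a series test for general penalties, which is necessary as well as sufficient for Gaussian designs. It locates the critical penalty per variable at $2\ln N+3\ln\ln m+2\ln\ln\ln m$. A second exact test covers data that are redrawn at every sample size. The competing models may contain up to $m-3$ variables, a range in which the extended BIC fails for every value of its tuning constant. The improved threshold also holds for predictable regressors and martingale noise with slightly more than two moments.

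*Index Terms*—Model selection, high-dimensional inference, strong consistency, Fisher information, Hannan–Quinn criterion, martingales

## I. Introduction

A model selection rule is strongly consistent if, with probability one, it makes only finitely many mistakes as the number of measurements $m$ grows. For a fixed number $N$ of regressors, the critical penalty per variable for this property is $2\ln\ln m$ [2], [3]. Wei [4] proved strong consistency of a Fisher information criterion in fixed dimension, and [5] treats growing dimension with $N<m$.

When $N\gg m$, the penalty must also pay for the number of candidates. The extended BIC (EBIC) [6] does so and is consistent in probability. Owrang and Jansson [1] introduced EFIC, which is in addition consistent as the noise vanishes. Their Theorem 2 takes $N=m^d$, regressor energies $\Omega(m^a)$, a restricted eigenvalue condition, and candidates of size at most $K\ll m$. It gives strong consistency for
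$$c>1-\frac{a}{2d}+\frac1d .$$
They remark that without the term $1/d$ their proof yields only convergence in probability.

The other guarantees known to us for $N\gg m$ concern one sample size at a time. Luo and Chen [7] let the true model grow, with $K$ proportional to its size and $K\ln N=\mathrm o(m)$. Kim, Kwon and Choi [8] treat non-Gaussian noise, and Gohain and Jansson [9] give a scale-invariant variant of EFIC. Gao and Aragam [10] obtain order-optimal sample sizes, with a penalty that depends on the signal strength and with $m$ at least of order $\ln\binom NK$. Zhang, Liu and Yang [11] allow strongly correlated designs, using the noise variance and a sufficiently large penalty constant. Very large candidates are allowed with unknown variance in [12], where the aim is prediction. These works do not identify the minimal penalty for strong consistency.

In this paper we determine that penalty and remove the restriction $K\ll m$.

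1. Theorem 1 bounds the error probability of EFIC for finite $m$, any $N\ge m$ and any $K\le m-3$.
2. Theorem 2, the main result, gives series tests for strong consistency. For accumulating data, the hypotheses of [1] then require only $c>1-a/(2d)$ (Corollary 1).
3. Theorem 3 extends this threshold to dependent, heavy-tailed data.
4. Theorem 4 shows that both tests are exact, and Proposition 1 shows that EBIC does not tolerate large $K$.

The time-uniform step uses the method of mixtures [13], [14]. The test and its converse are modeled on the Kolmogorov–Erdős test for a single random walk [15].

The letter $C$ denotes positive constants that do not depend on $m$ or on the candidate model and may change between occurrences. The true model is $\mathcal S$, with $s=|\mathcal S|$. For a candidate $\mathcal I$, the matrix $\mathbf A_{\mathcal I}$ collects the columns $\mathbf a_i$, $i\in\mathcal I$, and $\boldsymbol\Pi_{\mathcal I}$ projects onto their span. We also use the following symbols.

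| Symbol | Meaning |
|:-:|:-:|
| $k,\ j,\ u$ | sizes of $\mathcal I$, $\mathcal I\setminus\mathcal S$, $\mathcal S\setminus\mathcal I$ |
| $\nu$ | $m-k-2$ |
| $\mathbf G_{\mathcal I}$ | $\mathbf A_{\mathcal I}^T\mathbf A_{\mathcal I}$, with $\det\mathbf G_\emptyset=1$ |
| $V_{\mathcal I}$ | $\det\mathbf G_{\mathcal I}/\det\mathbf G_{\mathcal I\cap\mathcal S}$ |
| $R_{\mathcal I}$ | $\Vert\boldsymbol\Pi_{\mathcal I}^\perp\mathbf y\Vert^2/\sigma^2$ |
| $\delta_{\mathcal I}$ | $\Vert\boldsymbol\Pi_{\mathcal I}^\perp\mathbf A_{\mathcal S}\mathbf x_{\mathcal S}\Vert^2/\sigma^2$ |
| $D_{\mathcal I}$ | $\nu\ln(R_{\mathcal S}/R_{\mathcal I})$ |

## II. The Model Selection Problem

Let $\mathbf A\in\mathbb R^{m\times N}$ be known and
$$\mathbf y=\mathbf A_{\mathcal S}\mathbf x_{\mathcal S}+\sigma\boldsymbol\epsilon ,$$
where $\sigma>0$ and the entries of $\mathbf x_{\mathcal S}$ are nonzero. Except in Sec. III-D, $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\mathbf I)$. The candidates form the set $\mathcal J=\{\mathcal I:|\mathcal I|\le K\}$, with $s\le K\le m-3$.

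In asymptotic statements, $N=N_m=\lceil m^d\rceil$ with $d>1$, the quantities $\mathcal S,\mathbf x_{\mathcal S},\sigma$ are fixed, and $K$ may depend on $m$. An almost sure limit depends on how the experiments of different sizes are related. The data *accumulate* if there is one array $(a_{ti})$ and one sequence $(\epsilon_t)$, of which experiment $m$ uses $t\le m$ and $i\le N_m$. This is the sampling scheme of [2]–[4], with regressors added over time. The data are *redrawn* if the experiments are independent.

### A. EFIC With a General Penalty

For $Q>0$, define
$$g(\mathcal I)=(m-k-2)\ln\|\boldsymbol\Pi_{\mathcal I}^\perp\mathbf y\|^2+\ln\det\mathbf G_{\mathcal I}+k\ln(mQ^2),\tag{1}$$
and let $\hat{\mathcal I}$ minimize $g$ over $\mathcal J$. The criterion of [1] is the case $Q=m^{cd}$. We say that $\mathcal I\ne\mathcal S$ *beats* $\mathcal S$ if $g(\mathcal I)\le g(\mathcal S)$. We write $\hat{\mathcal I}=\mathcal S$ when no candidate does so.

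### B. Identifiability Conditions

The assumptions of [1, Theorem 2] are
$$\min_{|\mathcal I|\le2K}\Lambda_{\min}(\tilde{\mathbf A}_{\mathcal I}^T\tilde{\mathbf A}_{\mathcal I})\ge\frac{C_{\min}}{\ln m},\qquad\min_i\|\mathbf a_i\|^2=\Omega(m^a),\tag{2}$$
where $a>0$ and $\tilde{\mathbf A}$ is $\mathbf A$ with normalized columns. We replace them by two properties. Corollary 1 shows that (2) implies both.

**Volume property at level $v>0$:** $\det\mathbf G_{\mathcal S}>0$, and $V_{\mathcal I}\ge v^j$ for all $\mathcal I\in\mathcal J$.

Given $v$, the effective penalty per variable is $\lambda=\ln(Q^2v/\sigma^2)$. For $\lambda\ge1$, put
$$\phi=N\sqrt\lambda\,e^{-\lambda/2},\qquad w_{\mathcal I}=\sum_{i\in\mathcal S\setminus\mathcal I}\max\Big\{\lambda,\ \ln\frac{Q^2\|\mathbf a_i\|^2}{\sigma^2}\Big\}.$$
Thus $w_{\mathcal I}\ge u\lambda$ measures the penalty saved by omitting true variables.

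**Separation property:** Every $\mathcal I\in\mathcal J$ with $u\ge1$ satisfies at least one of
$$j\ln(1/\phi)\ge1000\,w_{\mathcal I},\tag{S1}$$
$$j\le m/2\quad\text{and}\quad m\ln(1+\delta_{\mathcal I}/m)\ge1000\,(w_{\mathcal I}+j\lambda).\tag{S2}$$

We have not optimized the numerical constant. A candidate with many false variables satisfies (S1) and may even reproduce the signal exactly. Conditions on $\delta_{\mathcal I}$ appear in [6], [7], [16], and [11] likewise exempts heavily penalized models.

## III. Performance Analysis of EFIC

### A. A Deterministic Condition

Let $E$ be the event $m/2\le R_{\mathcal S}\le2m$.

**Lemma 1.** *Suppose that $\lambda\ge1$, that $E$ occurs, and that $\mathbf G_{\mathcal I}$ and $\mathbf G_{\mathcal S}$ are nonsingular. If $\mathcal I$ beats $\mathcal S$, then*
$$D_{\mathcal I}\ge\ln V_{\mathcal I}+j\ln(Q^2/\sigma^2)-j-2w_{\mathcal I}.\tag{3}$$
*Under the volume property, this gives*
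$$D_{\mathcal I}\ge j(\lambda-1)-2w_{\mathcal I}.\tag{4}$$

*Proof.* Since $k-s=j-u$, definition (1) yields
$$g(\mathcal I)-g(\mathcal S)=-D_{\mathcal I}+\ln V_{\mathcal I}-\ln\frac{\det\mathbf G_{\mathcal S}}{\det\mathbf G_{\mathcal I\cap\mathcal S}}+(j-u)\ln\frac{mQ^2}{\sigma^2R_{\mathcal S}}.\tag{5}$$
By Gram–Schmidt, the displayed ratio of determinants is at most $\prod_{i\in\mathcal S\setminus\mathcal I}\|\mathbf a_i\|^2$. Now use $|\ln(R_{\mathcal S}/m)|\le1$ and $u\le w_{\mathcal I}$. ∎

### B. Model Selection for Finite $m$

**Theorem 1.** *Let $N\ge m\ge16$, $s\le m/8$ and $s\le K\le m-3$. Suppose that $\lambda\ge1$, $\phi\le1/200$, and that the volume and separation properties hold. Then*
$$\Pr\{\hat{\mathcal I}\ne\mathcal S\}\le\frac{10\,Ne^{-\lambda/2}}{\sqrt\lambda}+2e^{-m/20}.$$

*Proof.* The hypotheses give $\lambda\ge2\ln N>5$. Since $R_{\mathcal S}\sim\chi^2_{m-s}$, Chernoff's bound gives
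$$\Pr E^c\le(2/e)^{m/2}+\big(\tfrac47e^{3/7}\big)^{7m/16}\le2e^{-m/20}.$$
Let $p_{\mathcal I}$ be the probability that $E$ occurs and $\mathcal I$ beats $\mathcal S$. Write $w=w_{\mathcal I}$.

*Overfitted models ($u=0$):* By Lemma 2 in the Appendix, $D_{\mathcal I}$ is stochastically smaller than $\chi^2_j$. Hence (4) and Lemma 3(iii) give $p_{\mathcal I}\le(3/\lambda)(e\phi/N)^j$. The overfitted models with a given $j$ therefore contribute at most
$$\frac3\lambda\,\frac{(e\phi)^j}{j!}.\tag{6}$$
The sum of (6) over $j\ge1$ is at most $9\phi/\lambda$.

*A decomposition for $u\ge1$ and $j\le m/2$:* Choose a subspace $L$ of dimension $s+j$ containing the columns of $\mathbf A_{\mathcal S\cup\mathcal I}$. Put
$$R_L=\|\boldsymbol\Pi_L^\perp\boldsymbol\epsilon\|^2,\qquad\nu'=\nu-u=m-s-j-2,\qquad W=\nu'\ln(R_{\mathcal S}/R_L).$$
Then $\nu'\ge m/4$, $\nu/\nu'\le3/2$ and $R_L\le\min\{R_{\mathcal I},R_{\mathcal S}\}$. By Lemma 2, $W$ is stochastically smaller than $\chi^2_j$, with $W=0$ if $j=0$. Moreover,
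$$D_{\mathcal I}=\frac\nu{\nu'}W-\nu\ln\frac{R_{\mathcal I}}{R_L}.\tag{7}$$

*Misfitted models satisfying (S1):* Let $t=j(\lambda-1)-2w$. If $j\le m/2$, then (4), (7) and $j/\nu\le2$ imply
$$W\ge t-\frac u\nu t\ge t-2u\lambda\ge j(\lambda-1)-4w .$$
Lemma 3(ii) then gives $p_{\mathcal I}\le(e\phi/N)^je^{2w}$. If $j>m/2$, Lemma 4 gives $p_{\mathcal I}\le e^{2j-t/2}\le(e^{5/2}\phi/N)^je^w$. Since $e^{5/2}\phi\le\sqrt\phi$, in both cases
$$p_{\mathcal I}\le N^{-j}\phi^{j/2}e^{2w}\le N^{-j}e^{-2u\lambda}.$$

*Misfitted models satisfying (S2):* Let $h=m\ln(1+\delta_{\mathcal I}/m)\le\delta_{\mathcal I}$. The vector $\boldsymbol\Pi^\perp_{\mathcal I}\mathbf A_{\mathcal S}\mathbf x_{\mathcal S}$ lies in $L$ and is orthogonal to the columns of $\mathbf A_{\mathcal I}$. If $z\sim\mathcal N(0,1)$ is the component of $\boldsymbol\epsilon$ along it, then
$$R_{\mathcal I}\ge R_L+(\sqrt{\delta_{\mathcal I}}+z)^2 .$$
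Except with probability $e^{-h/8}$, we have $z\ge-\sqrt{\delta_{\mathcal I}}/2$. On $E$, concavity of the logarithm then gives
$$\nu\ln\frac{R_{\mathcal I}}{R_L}\ge\frac m4\ln\Big(1+\frac{\delta_{\mathcal I}}{8m}\Big)\ge\frac h{32}.$$
By (4) and (7), beating $\mathcal S$ now requires $W\ge\frac23(h/32-2w)\ge h/64$. Since $h\ge1000(u+j)\lambda$, Lemma 3(i) yields
$$p_{\mathcal I}\le e^{-h/8}+2^{j/2}e^{-h/256}\le2^{1+j/2}e^{-3(u+j)\lambda}\le N^{-j}e^{-2u\lambda}.$$

*Summation:* The misfitted models contribute at most
$$\sum_{u\ge1}\frac{(se^{-2\lambda})^u}{u!}\sum_{j\ge0}\frac1{j!}\le2es\,e^{-2\lambda}\le e^{-\lambda}.\tag{8}$$
As $e^{-\lambda}\le\phi/\lambda$, the total is at most $10\phi/\lambda+\Pr E^c$. ∎

To interpret the separation property, suppose that $s\ln N=\mathrm o(m)$, $\ln(1/\phi)=\Omega(\ln N)$ and $w_{\mathcal I}=\mathrm O(u\ln N)$. It then suffices that $\delta_{\mathcal I}\ge Cu\ln N$ for the candidates with $j\le Cu$, for a large enough $C$. This is the order of separation used in [16] when $s$ is known. Here $s$ and $\sigma$ are unknown, and $K$ may be $m-3$.

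### C. Model Selection as $m\to\infty$

Call a positive sequence $(f_m)$ *regular* if $C^{-1}\le f_{m'}/f_m\le C$ whenever $m\le m'\le2m$. Such a sequence lies between two powers of $m$ for large $m$. Also, $\sum f_m/m$ converges if and only if $\sum f_M$ converges over the dyadic values $M=2^r$.

We use Ville's inequality: a nonnegative supermartingale with initial mean at most one reaches the level $e^x$ with probability at most $e^{-x}$.

**Theorem 2.** *Let $Q_m$ and $v_m$ be regular, and let $s\le K_m\le m-3$. Suppose that the volume and separation properties hold for all large $m$. Define*
$$\psi_m=\frac{N_m}{Q_m\sqrt{v_m}}.$$
*Then, with probability one, $\hat{\mathcal I}=\mathcal S$ for all large $m$ in each of the following cases.*

*(i) The data accumulate, and*
$$\sum_m\frac{\psi_m\sqrt{\ln m}}m<\infty.\tag{9}$$

*(ii) The experiments have an arbitrary joint law, and*
$$\sum_m\frac{\psi_m}{\sqrt{\ln m}}<\infty.\tag{10}$$

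*Proof.* Condition (10) implies (9), and (9) implies $\psi_m\sqrt{\ln m}\to0$ by regularity. Since $Ne^{-\lambda/2}=\sigma\psi_m$, we have $2\ln N\le\lambda\le C\ln m$ for large $m$, and $\phi\to0$. Case (ii) now follows from Theorem 1 and the Borel–Cantelli lemma. The proof of (i) has three parts.

*Reduction to small overfitted models:* The bound (8) is at most $m^{-2}$. The sum of (6) over $j>\ln m$ is at most $e(e\phi)^{\ln m}\le em^{-4}$. So, almost surely, for large $m$ the only candidates that can beat $\mathcal S$ are of the form $\mathcal I=\mathcal S\cup\mathcal T$, with $\mathcal T$ disjoint from $\mathcal S$ and $1\le j=|\mathcal T|\le\ln m$.

For these, put $Y=R_{\mathcal S}-R_{\mathcal I}\sim\chi^2_j$. By Lemma 3(i), Chernoff's bound and the Borel–Cantelli lemma, almost surely for large $m$ and all such $\mathcal T$,
$$Y\le4(d+3)j\ln m,\qquad|R_{\mathcal S}-m|\le m^{2/3}.\tag{11}$$
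Then $D_{\mathcal I}\le mY/(R_{\mathcal S}-Y)\le Y+1$. By (3), $\mathcal I$ can beat $\mathcal S$ only if
$$Y-\ln V_{\mathcal I}\ge j\ln(Q_m^2/\sigma^2)-2j.\tag{12}$$

*A bound that is uniform in $m$:* Fix $\mathcal T$ and a large $m_0$ at which $\mathcal I\in\mathcal J$. For $m\ge m_0$, form from the first $m$ rows
$$\mathbf B_m=\boldsymbol\Pi_{\mathcal S}^\perp\mathbf A_{\mathcal T},\qquad\mathbf z_m=\mathbf B_m^T\boldsymbol\epsilon,\qquad\mathbf H_m=\mathbf B_m^T\mathbf B_m .$$
Then $Y=\mathbf z_m^T\mathbf H_m^{-1}\mathbf z_m$ and $V_{\mathcal I}=\det\mathbf H_m$.

For $m'\ge m$, the first $m$ rows of $\mathbf B_{m'}$ equal $\mathbf A_{\mathcal T}-\mathbf A_{\mathcal S}\mathbf F$ for some matrix $\mathbf F$. Since $\mathbf B_m^T\mathbf A_{\mathcal S}=\mathbf 0$, we get $\operatorname{Cov}(\mathbf z_m,\mathbf z_{m'})=\mathbf H_m$. Thus the Gaussian process $\mathbf z_m$ has independent increments, and $\mathbf H_m$ is nondecreasing. Consequently $\exp(\boldsymbol\theta^T\mathbf z_m-\boldsymbol\theta^T\mathbf H_m\boldsymbol\theta/2)$ is a martingale of mean one for every $\boldsymbol\theta$.

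Average it over $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\mathbf P^{-1})$, where $\mathbf P=\rho\mathbf H_{m_0}$ and $0<\rho\le1$. Since $\mathbf P+\mathbf H_m\preceq(1+\rho)\mathbf H_m$, the resulting martingale satisfies
$$\sqrt{\frac{\det\mathbf P}{\det(\mathbf P+\mathbf H_m)}}\;e^{\mathbf z_m^T(\mathbf P+\mathbf H_m)^{-1}\mathbf z_m/2}\ \ge\ \Big(\frac{\rho\,v_{m_0}}2\Big)^{j/2}V_{\mathcal I}^{-1/2}e^{(1-\rho)Y/2}.$$
Ville's inequality gives, for every real $x$,
$$\Pr\{\exists\,m\ge m_0:(1-\rho)Y-\ln V_{\mathcal I}\ge x\}\le\Big(\frac2{\rho\,v_{m_0}}\Big)^{j/2}e^{-x/2}.\tag{13}$$

*Summation over dyadic blocks:* Consider the block $M\le m<2M$ and take $\rho=1/\ln M$. For each $\mathcal T$, let $m_0$ be the first time in the block at which $\mathcal S\cup\mathcal T\in\mathcal J$, if there is one. Under (11) we have $\rho Y\le Cj$. So (12) and regularity imply
$$(1-\rho)Y-\ln V_{\mathcal I}\ge2j\ln Q_M-Cj .$$
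By (13), the probability that this holds for some $m$ in the block and some candidate $\mathcal S\cup\mathcal T$ at that time is at most
$$\sum_{j\ge1}\frac{N_{2M}^j}{j!}\Big(\frac{C\sqrt{\ln M}}{Q_M\sqrt{v_M}}\Big)^j\le C\psi_M\sqrt{\ln M}.$$
By (9), this is summable over dyadic $M$. The Borel–Cantelli lemma completes the proof. ∎

The determinant produced by the mixture in (13) is the same one that EFIC charges in (12). This is why no upper bound on the growth of the irrelevant regressors is needed.

**Corollary 1.** *Assume (2) and let $Q=m^{cd}$. If the data accumulate, EFIC is strongly consistent whenever*
$$c>1-\frac a{2d}.$$

*Proof.* Since $N>m$, condition (2) forces $K\le m/2$. The quantity $V_{\mathcal I}$ is a product of $j$ squared distances, each from a column to the span of other columns in $\mathcal I$. So the volume property holds with $v_m=m^a/(C\ln m)$. Then $\psi_m$ is of order $m^{d-cd-a/2}\sqrt{\ln m}$, and (9) holds. Both $\lambda$ and $\ln(1/\phi)$ are of exact order $\ln m$.

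To check separation, let $u\ge1$ and $\omega=\max_{i\in\mathcal S\setminus\mathcal I}\|\mathbf a_i\|^2\ge m^a/C$. Then $w_{\mathcal I}\le C\ln\omega$. Applying (2) to $\mathcal I\cup\mathcal S$ gives $\delta_{\mathcal I}\ge\omega/(C\ln m)$. If (S1) fails, then $j\lambda\le Cw_{\mathcal I}$, so the right side of (S2) is at most $C\ln\omega$.

If $\omega\le m^4$, the left side is at least $\min\{m,\delta_{\mathcal I}\}/2$, which grows polynomially in $m$. If $\omega>m^4$, it is at least $(m/2)\ln\omega$. Thus (S2) holds for large $m$, uniformly in $\mathcal I$. ∎

With the same $v_m$, condition (10) reads $c>1-a/(2d)+1/d$. Hence [1, Theorem 2] is a special case of Theorem 2(ii).

### D. Model Selection With Dependent, Non-Gaussian Data

The regressors may now depend on past measurements, as in autoregressions and feedback systems.

**Theorem 3.** *Let the data accumulate and let $K$ be fixed. For a filtration $(\mathcal F_t)$, suppose that $a_{ti}$ is $\mathcal F_{t-1}$-measurable, that $\epsilon_t$ is $\mathcal F_t$-measurable, and that for some $q>2$,*
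$$\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0,\qquad\mathbb E[\epsilon_t^2\mid\mathcal F_{t-1}]=1,\qquad\mathbb E[|\epsilon_t|^q\mid\mathcal F_{t-1}]\le C.$$
*Suppose that, almost surely, (2) holds for large $m$ and*
$$\max_{t\le m,\ i\le N_m}t^{1-a}a_{ti}^2\le m^{\mathrm o(1)}.\tag{14}$$
*Then EFIC with $Q=m^{cd}$ is strongly consistent for every $c>1-a/(2d)$.*

*Proof.* For $\mathcal I\in\mathcal J$ write $\mathcal U=\mathcal I\cup\mathcal S$. We first show that, almost surely and uniformly in $\mathcal I$,
$$\|\boldsymbol\Pi_{\mathcal U}\boldsymbol\epsilon\|^2\le(2dj+\mathrm o(1))\ln m.\tag{15}$$

*Truncation:* Choose $0<\kappa<a/2$ with $q(1/2-\kappa)>1$, and put $b_t=t^{1/2-\kappa}$. Let $\epsilon_t'$ be $\epsilon_t\mathbf 1\{|\epsilon_t|\le b_t\}$ minus its conditional mean. Since $\sum b_t^{-q}<\infty$, almost surely only finitely many terms are truncated. The conditional means are $\mathrm O(b_t^{1-q})$ and hence square summable. So $\|\boldsymbol\epsilon-\boldsymbol\epsilon'\|$ stays bounded, and it suffices to prove (15) for $\boldsymbol\epsilon'$. Note that $|\epsilon'_t|\le2b_t$ and that its conditional variance is at most one.

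*A family of supermartingales:* Fix $0<\eta<\kappa/2$ and a dyadic block $[M,2M)$. Let $\Theta\subset\mathbb R^{\mathcal U}$ consist of the vectors whose coordinates are multiples of $M^{-a/2-\eta}$ of modulus at most $M^{-a/2+\eta}$. Then $|\Theta|\le CM^{4K\eta}$.

For $\boldsymbol\theta\in\Theta$, let $h_t=\sum_{i\in\mathcal U}\theta_ia_{ti}$ if this sum has modulus at most $M^{-\eta}/b_t$, and let $h_t=0$ otherwise. Then $h_t$ is predictable and $|h_t\epsilon_t'|\le2M^{-\eta}$. Since $e^x\le1+x+(1+\eta)x^2/2$ near zero,
$$\exp\sum_{t\le m}\Big(h_t\epsilon'_t-\frac{1+\eta}2h_t^2\Big)$$
is a supermartingale when $M$ is large. Apply Ville's inequality at the level $e^\ell$, with $\ell=(dj+(4K+1)\eta)\ln M$. The sum of the resulting bounds over $\mathcal U$ and $\boldsymbol\theta$ is $\mathrm O(M^{-\eta})$, which is summable over dyadic $M$.

By (14), $b_t|\sum_i\theta_ia_{ti}|\le M^{-\kappa+\eta+\mathrm o(1)}$ for $t<2M$. So the cutoff in $h_t$ is eventually inactive. Almost surely, for large $M$ and all $m$ in the block, every $\mathbf f=\mathbf A_{\mathcal U}\boldsymbol\theta$ with $\boldsymbol\theta\in\Theta$ therefore satisfies
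$$\mathbf f^T\boldsymbol\epsilon'\le\ell+\frac{1+\eta}2\|\mathbf f\|^2.\tag{16}$$

*Proof of (15):* Let $r^2=2\ell/(1+\eta)$. We may assume $\boldsymbol\Pi_{\mathcal U}\boldsymbol\epsilon'\ne\mathbf 0$. Let $\mathbf A_{\mathcal U}\boldsymbol\theta^*$ be the vector of length $r$ in its direction. By (2), $\|\boldsymbol\theta^*\|=\mathrm O(M^{-a/2}\ln M)$, so rounding $\boldsymbol\theta^*$ toward zero gives a point of $\Theta$. By (14), $\|\mathbf a_i\|^2\le M^{a+\mathrm o(1)}$, so the rounding moves $\mathbf A_{\mathcal U}\boldsymbol\theta^*$ by $\mathrm o(1)$. Now (16) gives
$$(r-\mathrm o(1))\|\boldsymbol\Pi_{\mathcal U}\boldsymbol\epsilon'\|\le(2+\mathrm o(1))\ell .$$
Hence $\|\boldsymbol\Pi_{\mathcal U}\boldsymbol\epsilon'\|^2\le(2+2\eta+\mathrm o(1))\ell$. Letting $\eta\to0$ along a sequence proves (15).

*Comparison of the models:* The martingale strong law [17, Theorem 2.18] gives $\|\boldsymbol\epsilon\|^2/m\to1$. By (15), $R_{\mathcal U}/m\to1$ uniformly, and $E$ eventually holds. As in Corollary 1, the volume property holds with $\lambda=(a+2cd+\mathrm o(1))\ln m$.

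If $u=0$, then $D_{\mathcal I}\le m\|\boldsymbol\Pi_{\mathcal U}\boldsymbol\epsilon\|^2/R_{\mathcal U}\le(2dj+\mathrm o(1))\ln m$. This violates (4), because $a+2cd>2d$.

If $u\ge1$, then $\delta_{\mathcal I}\ge m^{a-\mathrm o(1)}$, and
$$R_{\mathcal I}-R_{\mathcal S}\ge\big(\sqrt{\delta_{\mathcal I}}-\|\boldsymbol\Pi_{\mathcal U}\boldsymbol\epsilon\|\big)^2-\|\boldsymbol\Pi_{\mathcal U}\boldsymbol\epsilon\|^2\ge m^{a-\mathrm o(1)}.$$
So $-D_{\mathcal I}$ grows polynomially, while $w_{\mathcal I}=\mathrm O(\ln m)$. Again (4) is violated. ∎

## IV. Exact Results for Gaussian Designs

In this section $a_{ti}=t^{(a-1)/2}z_{ti}$, where the $z_{ti}$ are independent standard normal variables, independent of the Gaussian noise. The case $a=1$ is the uncorrelated design simulated in [1].

### A. Necessity of the Series Tests

**Theorem 4.** *Let $Q_m$ be regular and $\psi_m=N_m/(Q_mm^{a/2})$. Suppose that either $K>s$ is fixed, or $a=1$ and $s<K_m\le m-3$.*

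*(i) For accumulating data, EFIC is strongly consistent if and only if (9) holds.*

*(ii) For redrawn data, EFIC is strongly consistent if and only if (10) holds.*

*If the relevant series diverges, EFIC errs infinitely often with probability one.*

*Proof.* Let $\beta_m=\sum_{t\le m}t^{a-1}$, which is of order $m^a$, and let $\eta=\min\{a,1\}/3$. Each weight $t^{a-1}$ with $t\le m$ is at most $C\beta_mm^{-3\eta}$. Bernstein's inequality [18, Theorem 2.8.2] therefore gives
$$\Pr\big\{|\mathbf a_i^T\mathbf a_l-\beta_m\mathbf 1\{i=l\}|>\beta_mm^{-\eta}\big\}\le2e^{-m^\eta/C}.\tag{17}$$

*Sufficiency:* By (17) and Gerschgorin's theorem, almost surely for large $m$, every Gram matrix of at most $m^\eta/2$ columns has its eigenvalues in $[\beta_m/2,2\beta_m]$. Hence $w_{\mathcal I}=\mathrm O(\ln m)$ for any level $v_m$ of order $m^a$. Since $\phi\to0$, a misfitted model that violates (S1) has $j=\mathrm O(\ln m)$. It then has $\delta_{\mathcal I}\ge m^a/C$ and satisfies (S2). For fixed $K$, the volume property holds at level $\beta_m/2$, and Theorem 2 applies conditionally on the design.

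Now let $a=1$ and let $K_m$ be arbitrary. The variable $V_{\mathcal I}$ is a product of independent chi-square variables with $n,n-1,\dots,n-j+1$ degrees of freedom, where $n=m-|\mathcal I\cap\mathcal S|\ge m/2$. The product of these integers is at least $(n/e)^j$. For an integer $p\le f/4$,
$$\mathbb E(\chi^2_f)^{-p}=\prod_{l=1}^p(f-2l)^{-1}\le(2/f)^p .$$
Therefore
$$\mathbb EV_{\mathcal I}^{-p}\le(4e/m)^{pj}\qquad\text{if }4p\le m-k+1.\tag{18}$$

For $k\le3m/4$, take $p=\lfloor m/16\rfloor$ and $v_m=m/(4e^2)$. Then $\Pr\{V_{\mathcal I}<v_m^j\}\le e^{-pj}$, which is summable over $m$ and the candidates with $j\ge1$. So Theorem 2 disposes of all candidates of size at most $3m/4$.

For $k>3m/4$, we have $j>m/2$ when $m$ is large. Condition on a design with $w_{\mathcal I}\le C\ln m$. By (3) and Lemma 4, the probability that $E$ occurs and $\mathcal I$ beats $\mathcal S$ is at most $e^mm^C(C/Q_m)^jV_{\mathcal I}^{-1/2}$. Average this over the design, using Jensen's inequality and (18) with $p=1$. The sum over these candidates is at most
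$$2^se^mm^C\sum_{j>m/2}\frac{(C\psi_m)^j}{j!},$$
which is summable in $m$.

*A sufficient condition for an error:* For necessity, condition on the noise and on the columns in $\mathcal S$, in all experiments. Almost surely, for large $m$,
$$|R_{\mathcal S}-m|\le m^{2/3},\qquad\|\boldsymbol\Pi_{\mathcal S}\boldsymbol\epsilon\|^2\le m^{\eta/2},\qquad\tau_m:=\sum_{t\le m}t^{a-1}\epsilon_t^2=\beta_m(1+\mathrm O(m^{-\eta})).$$
For $i\notin\mathcal S$, the variable $X_i(m)=\mathbf a_i^T\boldsymbol\epsilon/\sqrt{\tau_m}$ is conditionally standard normal. The variable $\mathbf a_i^T\boldsymbol\Pi_{\mathcal S}\boldsymbol\epsilon$ is centered normal with variance at most $C\beta_mm^{-5\eta/2}$. By this and (17), outside an event of probability $\mathrm O(e^{-m^{\eta/2}/C})$,
$$|\mathbf a_i^T\boldsymbol\Pi_{\mathcal S}\boldsymbol\epsilon|\le\sqrt{\beta_m}\,m^{-\eta},\qquad\|\mathbf a_i\|^2\le\beta_m(1+m^{-\eta}).\tag{19}$$

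For $m$ in the dyadic block $[M,2M)$, define $x>0$ by
$$x^2=C_0+\max\{\ln(Q_M^2M^a),\ 2\ln N_M\}.$$
Then $x^2$ is of order $\ln M$, and $N_Me^{-x^2/2}=e^{-C_0/2}\min\{\psi_M,1\}$. If (19) holds and $X_i(m)\ge x$, then $\mathcal I=\mathcal S\cup\{i\}$ satisfies
$$D_{\mathcal I}\ge\frac{\nu\,(\mathbf a_i^T\boldsymbol\Pi^\perp_{\mathcal S}\boldsymbol\epsilon)^2}{R_{\mathcal S}\|\mathbf a_i\|^2}\ge x^2-1$$
for large $M$. On the other hand, (5) and $V_{\mathcal I}\le\|\mathbf a_i\|^2$ give
$$g(\mathcal I)-g(\mathcal S)\le-D_{\mathcal I}+\ln(Q_M^2M^a)+C .$$
For a large constant $C_0$, it follows that $g(\mathcal I)<g(\mathcal S)$.

*Necessity in (ii):* Let $\bar\Phi$ be the standard normal tail. The events $g(\mathcal S\cup\{i\})<g(\mathcal S)$ are conditionally independent over all pairs $(m,i)$. Each has probability at least $\bar\Phi(x)/2$, since $\bar\Phi(x)\ge M^{-C}$ dominates the failure probability of (19). For a given $m$, these probabilities add up to at least $\min\{\psi_m,1\}/(C\sqrt{\ln m})$. If (10) fails, the sum over $m$ diverges, by regularity. The second Borel–Cantelli lemma gives infinitely many errors.

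*Necessity in (i):* Let $n=\lceil\ln M\rceil\le x^2$ and $m_l=M+\lfloor lM/n\rfloor$ for $0\le l<n$. For $l<l'$, the correlation of $X_i(m_l)$ and $X_i(m_{l'})$ is
$$\varrho=\sqrt{\tau_{m_l}/\tau_{m_{l'}}}\le1-\frac{l'-l}{Cn}.$$
If both variables are at least $x$, their sum is at least $2x$. Since $\bar\Phi(t)e^{t^2/2}$ is decreasing, this has probability at most
$$\bar\Phi\Big(x\sqrt{\tfrac2{1+\varrho}}\Big)\le\bar\Phi(x)e^{-x^2(1-\varrho)/4}\le\bar\Phi(x)e^{-(l'-l)/C}.$$
The number $Z$ of indices $l$ with $X_i(m_l)\ge x$ thus has $\mathbb EZ=n\bar\Phi(x)$ and $\mathbb EZ^2\le Cn\bar\Phi(x)$. By the Cauchy–Schwarz inequality, $\Pr\{Z>0\}\ge n\bar\Phi(x)/C$. The failure probability of (19) is again negligible. So column $i$ causes an error in the block with probability at least $\sqrt{\ln M}\,e^{-x^2/2}/C$.

In the block $[M,2M)$, use only the columns $N_{M/2}<i\le N_M$. There are at least $N_M/3$ of them for large $M$. No column is used twice, so all these error events are conditionally independent. Their probabilities add up to at least
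$$C^{-1}\sum_{M\text{ dyadic, large}}\min\{\psi_M,1\}\sqrt{\ln M},$$
which diverges when (9) fails. The second Borel–Cantelli lemma completes the proof. ∎

For fixed $K$, these designs satisfy (2) and (14) almost surely. With $Q=m^{cd}$, Theorem 4 gives the following exact ranges. Both endpoints are excluded.

| Sampling scheme | EFIC is strongly consistent if and only if |
|:-:|:-:|
| accumulating | $c>1-a/(2d)$ |
| redrawn | $c>1-a/(2d)+1/d$ |

By Fubini's theorem, the failures also occur for deterministic designs satisfying (2). So the constant in Corollary 1 and Theorem 3 cannot be lowered, and the assumption that the data accumulate cannot be dropped.

For a finer scale, take $Q_m=N_mm^{-a/2}(\ln m)^{3/2}(\ln\ln m)^b$. The effective penalty is
$$\lambda=2\ln N+3\ln\ln m+2b\ln\ln\ln m+\mathrm O(1),$$
and (9) holds exactly when $b>1$. In particular, adding the Hannan–Quinn term $2\ln\ln m$ to the multiplicity term $2\ln N$ is not enough.

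### B. Comparison With EBIC

EBIC minimizes $m\ln\|\boldsymbol\Pi^\perp_{\mathcal I}\mathbf y\|^2+k\ln m+2\gamma\ln\binom Nk$. Its residual term has weight $m$, where (1) has $m-k-2$. This difference is decisive for large candidates.

**Proposition 1.** *Let $a=1$. For every $\gamma\ge0$ there is $\kappa<1$ such that, if $K\ge\kappa m$, EBIC selects $\mathcal S$ with probability tending to zero.*

*Proof.* Split the irrelevant columns into $m$ groups, each of size at least $m^{d-1}/2$. Starting from $\mathcal S$, add the best column of each successive group until the model has size $\lfloor\kappa m\rfloor$.

Consider a step with residual $\mathbf r$ and residual dimension $n\ge(1-\kappa)m$. The new columns are independent of the earlier steps. Except with a probability smaller than every power of $m$, one of them has $(\mathbf a_i^T\mathbf r)^2/\|\mathbf r\|^2\ge(d-1)\ln m$, and all of them have squared length at most $2n$ in the residual space. The step then lowers $\ln\|\mathbf r\|^2$ by at least $(d-1)(\ln m)/(2n)$.

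Summing over the steps, the residual term of EBIC falls by at least
$$\Big(\frac{d-1}2\ln\frac1{1-\kappa}-\mathrm o(1)\Big)m\ln m .$$
The penalty rises by at most $(1+2\gamma d+\mathrm o(1))\,m\ln m$. The fall is larger when $\kappa$ is close to one. ∎

## V. Conclusion

For accumulating data, EFIC is strongly consistent under the condition $c>1-a/(2d)$, which was previously known to give only consistency in probability. The series (9) and (10) determine the admissible regular penalties for Gaussian designs, even when the search includes almost saturated models. The thresholds are optimal over the stated classes of designs, although an individual correlated design may allow a smaller penalty. Our results concern the global minimizer. They apply to the Lasso-path implementation in [1] whenever the path contains $\mathcal S$, an event that we have not analyzed.

## VI. Appendix

A comparison of log-beta and chi-square variables related to the next lemma was used for graphical models in [19].

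**Lemma 2.** *Let $L_0\subset L\subset\mathbb R^m$ be subspaces of dimensions $s$ and $s+j$, with $j\ge1$ and $n=m-s-j-2\ge1$. Then*
$$W=n\ln\frac{\|\boldsymbol\Pi^\perp_{L_0}\boldsymbol\epsilon\|^2}{\|\boldsymbol\Pi_L^\perp\boldsymbol\epsilon\|^2}$$
*is stochastically smaller than $\chi^2_j$.*

*Proof.* The variable $e^{-W/n}$ has the $\mathrm{Beta}(n/2+1,j/2)$ distribution. Hence, at the point $nr$, the ratio of the density of $W$ to that of $\chi^2_j$ is proportional to
$$e^{-r}f(r)^{j/2-1},\qquad f(r)=\frac{1-e^{-r}}r=\int_0^1e^{-rt}\,dt .$$
Since $-1\le f'/f\le0$, the logarithmic derivative of this ratio is at most $-1/2$. A decreasing density ratio implies the stochastic order. ∎

The next two proofs use
$$\Gamma(p+1)\ge\int_x^\infty t^pe^{-t}\,dt\ge x^pe^{-x}\qquad(p,x>0).\tag{20}$$

**Lemma 3.** *For $j\ge1$:*

*(i) $\Pr\{\chi^2_j\ge x\}\le2^{j/2}e^{-x/4}$ for all $x$;*

*(ii) $\Pr\{\chi^2_j\ge x\}\le(e\lambda)^{j/2}e^{-x/2}$ if $\lambda\ge1$ and $x\le j\lambda$;*

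*(iii) $\Pr\{\chi^2_j\ge jt\}\le(2/t)(et)^{j/2}e^{-jt/2}$ if $t\ge2$.*

*Proof.* Markov's inequality gives the bound $(1-\theta)^{-j/2}e^{-\theta x/2}$ for $0\le\theta<1$. Take $\theta=1/2$ for (i) and $\theta=1-1/\lambda$ for (ii).

For (iii), let $p=j/2$ and $x=pt$. For $r\ge x$ we have $r^{p-1}\le x^{p-1}e^{(r-x)/2}$. Therefore
$$\frac1{\Gamma(p)}\int_x^\infty r^{p-1}e^{-r}\,dr\le\frac{2t^{p-1}p^pe^{-x}}{\Gamma(p+1)}\le2t^{p-1}e^{p-x},$$
where the last step uses (20). ∎

**Lemma 4.** *If $\mathbf A_{\mathcal I}$ has full column rank and $k\le m-3$, then for every real $t$,*
$$\Pr\{D_{\mathcal I}\ge t,\ R_{\mathcal S}\le2m\}\le e^{m-t/2}.$$

*Proof.* The variable $R_{\mathcal I}$ is noncentral chi-square with $\nu+2$ degrees of freedom, so it is stochastically larger than $\chi^2_{\nu+2}$. By (20),
$$\mathbb E(2m/R_{\mathcal I})^{\nu/2}\le\frac{m^{\nu/2}}{\Gamma(\nu/2+1)}\le e^m .$$
The event in question implies $(2m/R_{\mathcal I})^{\nu/2}\ge e^{t/2}$. Apply Markov's inequality. ∎

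## References

[1] A. Owrang and M. Jansson, "A model selection criterion for high-dimensional linear regression," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[2] E. J. Hannan and B. G. Quinn, "The determination of the order of an autoregression," *J. R. Stat. Soc. B*, vol. 41, 1979.

[3] J. Suzuki, "The Hannan–Quinn proposition for linear regression," arXiv:1012.4276, 2010.

[4] C. Z. Wei, "On predictive least squares principles," *Ann. Statist.*, vol. 20, 1992.

[5] Z. Bai, Y. Fujikoshi, and J. Hu, "Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression," arXiv:1810.12609, 2018.

[6] J. Chen and Z. Chen, "Extended Bayesian information criteria for model selection with large model spaces," *Biometrika*, vol. 95, 2008.

[7] S. Luo and Z. Chen, "Extended BIC for linear regression models with diverging number of relevant features and high or ultra-high feature spaces," arXiv:1107.2502, 2011.

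[8] Y. Kim, S. Kwon, and H. Choi, "Consistent model selection criteria on high dimensions," *J. Mach. Learn. Res.*, vol. 13, 2012.

[9] P. B. Gohain and M. Jansson, "Robust information criterion for model selection in sparse high-dimensional linear regression models," arXiv:2206.08731, 2022.

[10] M. Gao and B. Aragam, "Optimality and computational barriers in variable selection under dependence," arXiv:2510.03990, 2025.

[11] Y. Zhang, W. Liu, and Y. Yang, "A unified descriptive-complexity framework for model selection under correlated designs," arXiv:2608.26618, 2026.

[12] Y. Baraud, C. Giraud, and S. Huet, "Gaussian model selection with an unknown variance," *Ann. Statist.*, vol. 37, 2009.

[13] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, 1970.

[14] V. H. de la Peña, T. L. Lai, and Q.-M. Shao, *Self-Normalized Processes*. Springer, 2009.

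[15] P. Erdős, "On the law of the iterated logarithm," *Ann. of Math.*, vol. 43, 1942.

[16] Y. Guo, Z. Zhu, and J. Fan, "Best subset selection is robust against design dependence," arXiv:2007.01478, 2020.

[17] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] R. Foygel and M. Drton, "Extended Bayesian information criteria for Gaussian graphical models," in *Adv. Neural Inf. Process. Syst.*, vol. 23, 2010.
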